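# Approximating Partially Perturbed Multiobjective Problems: How Much Exactness Does Noise Buy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For problems with $p$ objectives, $(1+\varepsilon)$-approximation sets of polynomial cardinality can match every feasible solution exactly in $\lceil p/2\rceil$ objectives, but in general in no more. If all objectives but one are randomly perturbed, they can be exact in all $p$, because the whole efficient set then has polynomial expected size.

We determine what happens in between. Suppose that $d$ objectives of a binary problem are perturbed and the others are arbitrary. Then sets of polynomial expected cardinality can be exact in $\lceil (p+d)/2\rceil$ objectives, including all perturbed ones, and this number is optimal. More generally, we characterize the attainable patterns of exactness. The main step is to show that the one adversarial objective allowed in the smoothed analysis of Pareto sets can be replaced by an arbitrary tournament. The perturbations may be correlated across objectives, and one random number per variable suffices.

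## 1 Introduction

A multiobjective combinatorial optimization problem can have exponentially many nondominated points, even with two linear objectives. Two well-developed theories explain why a short list of solutions may nevertheless represent all trade-offs.

The first relaxes dominance. Papadimitriou and Yannakakis [1] show that polynomially many solutions suffice if a factor of $1+\varepsilon$ may be lost in each of a constant number $p$ of objectives. Herzel et al. [2] remove the loss in one prescribed objective. Bazgan et al. [3] let the exact objectives depend on the solution being approximated, and call a set *quasi-$k$-exact* if there are always $k$ of them. Using dominating sets in majority tournaments [4], they obtain such sets of polynomial cardinality for $k\le\lceil p/2\rceil$. For larger $k$, they give exponential lower bounds for shortest path, spanning tree, and other classical problems.

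The second theory relaxes the worst case. In *smoothed analysis*, the feasible set $X\subseteq\{0,1\}^n$ and one objective are arbitrary. The remaining $d$ objectives are linear, with independent random coefficients whose densities are bounded by $\phi$. The expected number of efficient solutions is then polynomial, as shown in [5, 6] for $d=1$ and by Röglin and Teng [7] for every constant $d$. Moitra and O'Donnell [8] prove the bound $O(n^{2d}\phi^{d(d+1)/2})$. For quasiconcave densities, Brunsch and Röglin [9] obtain $O(n^{2d}\phi^d)$, with corresponding bounds on all moments. No such bound holds once two objectives are unperturbed.

A model may well contain several objectives of each kind. Travel time and energy consumption are measured quantities, whereas fares and tolls are set by someone. In this paper, we ask how exact an approximation set can be when only $d$ of the $p$ objectives are perturbed. The two theories give $\lceil p/2\rceil$ and $d+1$ exact objectives, respectively. We show that the answer is
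$$\Big\lceil\frac{p+d}{2}\Big\rceil ,$$
so each perturbed objective buys half an exact one. The expected cardinality of our sets is
$$O\big(n^{2d+1}\phi^d\,(M/\varepsilon)^{p-d-1}\big),$$
where the unperturbed objectives take values in $[2^{-M},2^M]$. The first new case is $p=4$, $d=1$, where three objectives can be exact instead of two. For $p=9$, $d=4$, the number rises from five to seven.

The difficulty is that majority comparisons are cyclic. The analyses in [5–9] select a best solution for the adversarial objective among those that respect some bounds, and a tournament need not have a best element. We compare *sets* of solutions instead. This gives a smoothed bound for every tournament on $X$. With a larger exponent of $n$, it gives one for every reflexive relation of bounded independence number.

Moreover, our proof needs only a weak anticoncentration property of the noise. For one unperturbed objective, it extends the bound of [9] for binary problems to all bounded densities and to noise shared between objectives. Finally, we show that the exponents of $\phi$ and $M/\varepsilon$ are optimal when $d$ is the smallest number of perturbed objectives that permits the desired exactness.

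Our results concern existence and cardinality. For algorithms, see the surveys [10] on approximation and [11] on smoothed analysis.

## 2 Preliminaries

All objectives are minimized. We write $[m]=\{1,\dots,m\}$, denote the all-ones vector by $\mathbf 1$, and compare vectors componentwise. The numbers $q,d\ge1$ and $p=q+d$ are constants, and $0<\varepsilon\le1$. For a nonnegative random variable $Z$ and a constant integer $r\ge1$, let $\|Z\|_r=(\mathbb E Z^r)^{1/r}$. Unless stated otherwise, hidden constants depend only on $p$ and $r$.

We first describe the noise. A *lower set* is a Borel set $D\subseteq\mathbb R^d$ such that $u\le v$ and $v\in D$ imply $u\in D$.

**Definition 2.1 (Diffuse Vector).** Let $\phi\ge1$. A random vector $c\in[-1,1]^d$ is *$\phi$-diffuse* if, for every lower set $D$ and every $\eta>0$,
$$\Pr[\,c\in D,\ c+\eta\mathbf 1\notin D\,]\le d\phi\eta. \tag{1}$$

**Proposition 2.2.** *Let $c\in[-1,1]^d$ be a random vector.*

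1) *If its components are independent and have densities bounded by $\phi$, then $c$ is $\phi$-diffuse.*
2) *Suppose that $c=(\psi_1(\xi),\dots,\psi_d(\xi))$, where the real random variable $\xi$ has a density bounded by $\phi$ and $\psi_j(t')-\psi_j(t)\ge t'-t$ for all $j$ and $t'\ge t$. Then $c$ is $\phi$-diffuse.*
3) *If $c$ is $\phi$-diffuse and $s\in\mathbb R^d$ is fixed, then (1) also holds for $s+c$ and for $s-c$.*

*Proof.* 1) Add $\eta$ to the components one at a time. If the event in (1) occurs, some step $j$ leaves $D$. Given the other components, this confines the $j$-th component to an interval of length $\eta$.

2) Suppose that the event occurs for both $\xi=t$ and $\xi=t'\ge t+\eta$. Then $\psi(t)+\eta\mathbf 1\le\psi(t')\in D$, a contradiction. So the event confines $\xi$ to an interval of length $\eta$.

3) Apply (1) to the lower sets $D-s$ and $\{u: s-u+\eta\mathbf 1\notin D\}$, respectively. ∎

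**Definition 2.3 (Partially Perturbed Instance).** A *partially perturbed instance* consists of a nonempty set $X\subseteq\{0,1\}^n$ and objectives $f_1,\dots,f_p$ of two kinds. The *unperturbed* objectives $f_1,\dots,f_q:X\to[2^{-M},2^M]$, where $M\ge2$, are arbitrary. The *perturbed* objectives $F=(f_{q+1},\dots,f_p)$ have the form
$$F(x)=g(x)+\sum_{i=1}^n x_ic_i ,$$
where $g:X\to[-n,n]^d$ is arbitrary and $c_1,\dots,c_n$ are independent $\phi$-diffuse vectors. The set $X$ and the functions $f_1,\dots,f_q,g$ are fixed before the $c_i$ are drawn.

The model of [7–9] for binary problems is the case $q=1$, $g=0$, with noise as in Proposition 2.2 1). Part 2) allows, for example, adding the same random number to all $d$ coefficients of a variable. Bounded marginal densities alone would not suffice: with $X=\{0,1\}^n$, $g=0$, and $c_i=(\xi_i,-\xi_i)$, all $2^n$ solutions are almost surely efficient.

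As usual, $y\in X$ is *efficient* if no solution is at least as good in all objectives and better in one. The next definition covers the partially exact approximation sets of [3].

**Definition 2.4 (Exactness Requirement).** An *exactness requirement* is a nonempty family $\mathcal E$ of nonempty subsets of $[p]$ that is closed under taking supersets. A set $P\subseteq X$ is an *$\mathcal E$-exact $(1+\varepsilon)$-approximation set* if, for every $y\in X$, there are $x\in P$ and $E\in\mathcal E$ with
$$f_j(x)\le f_j(y)\quad(j\in E),\qquad f_j(x)\le(1+\varepsilon)f_j(y)\quad(j\notin E).$$
For $\mathcal E=\{E:|E|\ge k\}$, such a set is called *quasi-$k$-exact*. For $\mathcal E=\{E:1\in E,\ |E|\ge k\}$, it is called *one-exact, quasi-$k$-exact*.

The sets we construct are exact in all perturbed objectives, so it does not matter whether these take positive values.

A relation $R$ is *total* if $xRy$ or $yRx$ holds for all $x,y$, including $x=y$. Transitivity is not assumed. If $xRy$, we say that $x$ *$R$-dominates* $y$.

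## 3 Existence of Approximation Sets

Fix a partially perturbed instance and a reflexive relation $R$ on $X$ that does not depend on the noise. Let $\gamma(R)$ be the minimum cardinality of a set $P\subseteq X$ such that
$$\text{for every }y\in X\text{ there is an }x\in P\text{ with }xRy\text{ and }F(x)\le F(y).$$
We first bound the random variable $\gamma(R)$ for general relations. We then specialize to partially exact approximation and show that the resulting degree of exactness is optimal.

### 3.1 General Relations

**Definition 3.1.** Fix an integer $h\ge1$. For $A,B\subseteq X$, we say that $A$ *covers* $B$, written $A\rhd B$, if there is a set $A'\subseteq A$ with $|A'|\le h$ such that every element of $B$ is $R$-dominated by an element of $A'$. The relation $R$ is *$h$-decisive* if $A\rhd B$ or $B\rhd A$ for all $A,B\subseteq X$.

The statement $A\rhd B$ remains true if $A$ is enlarged or $B$ is shrunk, and it always holds for $B=\emptyset$. The next proposition is a two-set version of the duality and VC-dimension argument of Alon et al. [4]; see also [12].

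**Proposition 3.2.** *Let $R$ be total.*

1) *$R$ is $(n+1)$-decisive.*
2) *If the truth of $xRy$ depends only on $\{j\in[q]:f_j(x)\le f_j(y)\}$, then $R$ is $h$-decisive for some $h$ depending only on $q$.*

*Proof.* Let $A$ and $B$ be nonempty. Consider the zero-sum game on $A\times B$ with payoff $1$ if $xRy$ and $0$ otherwise. If its value is at least $1/2$, there is a distribution $\mu$ on $A$ with
$$\mu(\{x\in A:xRy\})\ge 1/2\qquad\text{for all }y\in B.$$
Otherwise, the minimax theorem and totality give the same statement with $A$ and $B$ exchanged. We may therefore assume that $\mu$ exists.

1) By averaging, every subset of $B$ has at least half of its elements $R$-dominated by a single $x\in A$. Since $|B|\le2^n$, at most $n+1$ greedy choices exhaust $B$.

2) For $Z\subseteq A$, the set $\{x\in Z:xRy\}$ is determined by the $q$ numbers $|\{x\in Z:f_j(x)\le f_j(y)\}|$. Hence the VC-dimension $v$ of the system of sets $\{x\in A:xRy\}$, $y\in B$, satisfies $2^v\le(v+1)^q$ and is bounded in terms of $q$. By the $\varepsilon$-net theorem [13], a set system of VC-dimension $v$ on a finite probability space admits a set of $O(v+1)$ points that meets all members of measure at least $1/2$. We take this set as $A'$. ∎

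Our general existence result is the following.

**Theorem 3.3.** *If $R$ is $h$-decisive, then $\|\gamma(R)\|_r=O(h\,n^{2d+1}\phi^d)$ for every constant $r$. In particular, $\|\gamma(R)\|_r=O(n^{2d+2}\phi^d)$ for every total relation $R$.*

The proof subdivides the range of $F$ into cubes. In most cubes, all but a few solutions are $R$-dominated by a small set of solutions lying below the cube. When this fails, we find many coincidences that can each be charged to a different vector $c_i$.

Two combinatorial lemmas organize the charging. For an index set $I$, we call the elements of $\{0,1\}^I$ *patterns on $I$*. A *pattern tree* on $I$ is a tree whose vertices are patterns on $I$ and whose edges are labeled bijectively by $I$, such that the ends of the edge labeled $i$ differ exactly in coordinate $i$. The first lemma is a form of a known result on unavoidable traces [14]. We include a proof.

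**Lemma 3.4.** *For every $m\ge1$ there is an $\ell=\ell(m)$ with the following property. If $\mathcal A$ is a set of at least $\ell$ patterns on a finite set $J$, then there are $I\subseteq J$ with $|I|=m$ and a pattern tree on $I$ whose vertices are restrictions of members of $\mathcal A$.*

*Proof.* By Ramsey's theorem, choose $t$ such that every two-coloring of the pairs of a $t$-element set has a monochromatic $m$-element subset. Let $\ell=2^{2t}$ and $\mathcal A_0=\mathcal A$.

For $s=1,\dots,2t$, choose a coordinate $i_s$ on which $\mathcal A_{s-1}$ is not constant, and let $\beta_s$ be a most frequent value there. Choose $a^s\in\mathcal A_{s-1}$ with $a^s(i_s)\ne\beta_s$, and put $\mathcal A_s=\{a\in\mathcal A_{s-1}:a(i_s)=\beta_s\}$. All steps are possible because $|\mathcal A_s|\ge2^{2t-s}$. Finally, choose $a^*\in\mathcal A_{2t}$. The $i_s$ are distinct, $a^*(i_s)=\beta_s$ for all $s$, and $a^u(i_s)=\beta_s$ whenever $u>s$.

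Keep $t$ indices $s$ with a common value $\beta_s=\beta$, and color each pair $u<s$ of them by $a^u(i_s)$. Take $m$ indices whose pairs have a common color $\beta'$, renumber them $1,\dots,m$ in order, and restrict all patterns to $I=\{i_1,\dots,i_m\}$.

If $\beta'=\beta$, then $a^u$ differs from $a^*$ exactly in $i_u$, and we obtain a star. Otherwise, $a^u$ differs from $a^*$ exactly in $i_u,\dots,i_m$, and $a^1,\dots,a^m,a^*$ is a path. ∎

**Lemma 3.5.** *Let $\to$ be a total relation on the vertices of a finite tree. The vertices can be ordered so that every vertex $a$ except the first has both an earlier neighbor in the tree and an earlier vertex $a'$ with $a'\to a$.*

*Proof.* The case of one vertex is trivial. Otherwise, remove a leaf $a$ and order the remaining tree by induction. If some remaining vertex $a'$ satisfies $a'\to a$, append $a$. If not, then $a\to a'$ for all $a'$, and a breadth-first order of the whole tree starting at $a$ works. ∎

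From now on, let $R$ be $h$-decisive, $m=rd+1$, and $\ell=\ell(m)$. For a pattern $a$ on $I\subseteq[n]$, let $X_a=\{x\in X:x|_I=a\}$. For $b\in\mathbb R^d$ and $\eta>0$, put
$$Q(b,\eta)=b+(0,\eta]^d,\qquad S(b)=\{x\in X:F(x)\le b\}.$$
For a cube $Q=Q(b,\eta)$, let $Y_Q=\{y\in X:F(y)\in Q\}$. Then $Y_Q\subseteq S(b+\eta\mathbf 1)$, and every element of $S(b)$ is strictly better than every element of $Y_Q$ in all perturbed objectives.

A pattern $a$ is *open* for $Q$ if $S(b)$ does not cover $Y_Q\cap X_a$. Restrictions of open patterns are open. The cube $Q$ is *crowded* if, for some $J\subseteq[n]$, at least $\ell$ patterns on $J$ are open. These events are finite Boolean combinations of linear inequalities in $b,c_1,\dots,c_n$, so they are measurable.

**Lemma 3.6.** *If $Q=Q(b,\eta)$ is not crowded, there is a set $P_Q\subseteq X$ of cardinality $O(hn)$ such that every $y\in Y_Q$ has an $x\in P_Q$ with $xRy$ and $F(x)\le F(y)$.*

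*Proof.* For $Z\subseteq Y_Q$, let $\tau(Z)$ be the least number of elements of $S(b)$ that together $R$-dominate $Z$, with $\tau(Z)=\infty$ if this is impossible. The function $\tau$ is monotone and subadditive, and $\tau(\emptyset)=0$.

For a binary word $w$ of length at most $n$, let $Y_w$ consist of the elements of $Y_Q$ that begin with $w$. Call $w$ *expensive* if $\tau(Y_w)>2^{\ell^2}h$. Prefixes of expensive words are expensive. An expensive word is *maximal* if it has no expensive proper extension.

Suppose that there are $\ell$ maximal expensive words. Any two of them differ at a position where both are defined. Let $J$ consist of one such position for each pair, so $|J|\le\ell^2$. For each of the $\ell$ words $w$, subadditivity gives a pattern $a_w$ on $J$ with $\tau(Y_w\cap X_{a_w})>h$. This pattern is open. Since $Y_w\cap X_{a_w}\neq\emptyset$, it agrees with $w$ wherever both are defined. Thus the $a_w$ are distinct, and $Q$ is crowded, a contradiction.

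Hence there are fewer than $\ell$ maximal expensive words, and at most $\ell(n+1)$ expensive words in total. Put the expensive words of length $n$ into $P_Q$. They are elements of $Y_Q$ and $R$-dominate themselves.

Every other $y\in Y_Q$ has a shortest prefix $w$ that is not expensive. This prefix is empty or extends an expensive word by one letter, so there are at most $2\ell(n+1)+1$ possibilities. For each of them, add to $P_Q$ at most $2^{\ell^2}h$ elements of $S(b)$ that $R$-dominate $Y_w$. ∎

The next lemma is the central estimate.

**Lemma 3.7.** *For $0<\eta\le1$,*
$$\int_{\mathbb R^d}\Pr[\,Q(b,\eta)\text{ is crowded}\,]\,\mathrm db=O\big(n^d(n\phi\eta)^m\big).$$

*Proof.* Suppose that $Q(b,\eta)$ is crowded. Lemma 3.4 gives a set $I\subseteq[n]$ with $|I|=m$ and a pattern tree on $I$ whose vertices are all open. On these vertices, write $a\to a'$ if $S(b)\cap X_a\rhd S(b)\cap X_{a'}$. This relation is total because $R$ is $h$-decisive.

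Order the vertices as $a_0,\dots,a_m$ by Lemma 3.5. For every $u\in[m]$, there is then an index $v(u)<u$ such that
$$S(b)\cap X_{a_{v(u)}}\ \text{ covers }\ S(b)\cap X_{a_u}\ \text{ but does not cover }\ S(b+\eta\mathbf 1)\cap X_{a_u}. \tag{2}$$
The second assertion holds because otherwise $S(b)$ would cover $Y_Q\cap X_{a_u}$, although $a_u$ is open.

Call the set $I$, the tree, the order, and the map $v$ a *certificate*. There are $O(n^m)$ possible certificates. It suffices to show that each contributes at most $(8n)^d(d\phi\eta)^m$ to the integral.

Fix a certificate and condition on all $c_i$ with $i\notin I$. For $u=0,\dots,m$ and $s\in\mathbb R^d$, define
$$T_u(s)=\Big\{x\in X_{a_u}:\ g(x)+\sum_{i\notin I}x_ic_i\le s\Big\},\qquad s_u=b-\sum_{i\in I}a_u(i)\,c_i .$$
Each map $T_u$ is now deterministic and increasing in $s$. Condition (2) becomes
$$T_{v(u)}(s_{v(u)})\ \text{ covers }\ T_u(s_u)\ \text{ but does not cover }\ T_u(s_u+\eta\mathbf 1). \tag{3}$$

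A crowded cube meets $F(X)\subseteq[-2n,2n]^d$. Hence $b\in[-3n,3n]^d$ and $s_0\in[-4n,4n]^d$. For fixed $(c_i)_{i\in I}$, the map $b\mapsto s_0$ is a translation. By Fubini's theorem, the contribution of the certificate is therefore at most
$$\int_{[-4n,4n]^d}\Pr[\,(3)\text{ holds for all }u\in[m]\,]\,\mathrm ds_0 ,$$
where $s_0$ is now a fixed parameter and $s_u=s_0-\sum_{i\in I}(a_u(i)-a_0(i))\,c_i$.

For $u\in[m]$, let $a_{w(u)}$ be an earlier neighbor of $a_u$, and let $i_u$ be the label of the edge between them. The labels $i_1,\dots,i_m$ are distinct, and
$$s_u=s_{w(u)}\pm c_{i_u},$$
with a sign determined by the certificate. Reveal $c_{i_1},\dots,c_{i_m}$ in this order. Just before $c_{i_u}$ is revealed, the points $s_0,\dots,s_{u-1}$ are known. So is the lower set
$$D_u=\{s\in\mathbb R^d:\ T_{v(u)}(s_{v(u)})\rhd T_u(s)\},$$
and so is the outcome of (3) for all smaller indices.

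Condition (3) for $u$ says that $s_u\in D_u$ and $s_u+\eta\mathbf 1\notin D_u$. By Proposition 2.2 3), its conditional probability is at most $d\phi\eta$. The integrand is thus at most $(d\phi\eta)^m$. ∎

**Lemma 3.8.** *There is a random collection $\mathcal Q$ of cubes that are not crowded such that, almost surely, their union contains $F(X)$, and $\|\,|\mathcal Q|\,\|_r=O(n^{2d}\phi^d)$.*

*Proof.* We use a randomly shifted dyadic grid. Let $\Lambda=n^{2d}\phi^d$ and $\eta_j=2^{-j}/(n\phi)$ for $j\ge0$. Choose $\theta$ uniformly from $[0,\eta_0)^d$, independently of the noise. The cubes of *level $j$* are the $Q(b,\eta_j)$ with $b\in\theta+\eta_j\mathbb Z^d$. Let $Z_j$ be the number of crowded cubes of level $j$.

Since $\theta$ is uniform modulo $\eta_j\mathbb Z^d$, Lemma 3.7 gives
$$\mathbb E Z_j=\eta_j^{-d}\int_{\mathbb R^d}\Pr[\,Q(b,\eta_j)\text{ is crowded}\,]\,\mathrm db=O\big(\Lambda\,2^{j(d-m)}\big).$$
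Only $O(\Lambda2^{jd})$ cubes of level $j$ meet $[-2n,2n]^d$, so $Z_j=O(\Lambda2^{jd})$ always. Consequently,
$$\mathbb E Z_j^r=O\big((\Lambda2^{jd})^{r-1}\big)\,\mathbb EZ_j=O\big(\Lambda^r2^{j(rd-m)}\big)=O(\Lambda^r2^{-j}).$$
Minkowski's inequality yields $\|\sum_jZ_j\|_r=O(\Lambda)$. In particular, $\sum_jZ_j$ is almost surely finite.

Start with the cubes of level $0$ that meet $[-2n,2n]^d$, and repeatedly replace a crowded cube by its $2^d$ subcubes of the next level. Almost surely, this process stops with at most $O(\Lambda)+2^d\sum_jZ_j$ cubes. ∎

*Proof of Theorem 3.3.* Take the union of the sets $P_Q$ of Lemma 3.6 over the collection of Lemma 3.8. This gives $\gamma(R)\le O(hn)\,|\mathcal Q|$ almost surely. The statement on total relations follows from Proposition 3.2 1). ∎

The general existence theorem of [3] does not require totality. It assumes that every subset of $X$ has a dominating set of constant size, which bounds the number of pairwise unrelated solutions. The latter property alone gives a smoothed bound with the same exponent of $\phi$.

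**Theorem 3.9.** *Let $\kappa\ge1$ be a constant integer. Suppose that $R$ is reflexive and that any $\kappa+1$ distinct solutions include two solutions $x\ne y$ with $xRy$. Then $\mathbb E\,\gamma(R)=O(n^{3d+2\kappa+2}\phi^d)$, where the hidden constant depends on $d$ and $\kappa$.*

*Proof.* Define covering and open patterns with $h=(\kappa+1)^2n$. We first claim that, among any sets $A_0,\dots,A_\kappa\subseteq X$, one is covered by the union of the others.

Try to cover $A_j$ greedily. In each step, use an element of the other sets that $R$-dominates at least a fraction $\rho=(\kappa+1)^{-2}$ of what remains. Since $2^n(1-\rho)^h<1$, at most $h$ such steps exhaust $A_j$. If the claim fails, every attempt therefore stops at a nonempty set $B_j\subseteq A_j$ for which no further step is possible. Choose $x_j\in B_j$ uniformly and independently. Each of the $\kappa(\kappa+1)$ events $x_iRx_j$ with $i\ne j$ has probability less than $\rho$, so some choice avoids them all. By reflexivity, the chosen solutions are distinct. This contradicts the hypothesis and proves the claim.

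In this proof, let $m=\kappa+d+1$. We may assume that $n\ge m$. Call a cube $Q=Q(b,\eta)$ *bad* if, for some $I\subseteq[n]$ with $|I|=m$, all unit patterns $e_i$ on $I$ are open.

Suppose that $Q$ is not bad. For each of the $O(n^m)$ patterns $a$ on $m$-element sets that are not open, select at most $h$ elements of $S(b)$ that $R$-dominate $Y_Q\cap X_a$. Let $Y'$ consist of the elements of $Y_Q$ that lie in none of these classes $X_a$. Then $Y'$ cannot realize all $2^m$ patterns on any $m$-element set, since these would all be open. By the Sauer–Shelah lemma [15], a family with this property has at most $\sum_{i<m}\binom ni$ members. We select all of them as well. Thus $O(n^{m+1})$ solutions suffice for $Y_Q$.

Now suppose that $Q$ is bad, with index set $I$. Apply the claim repeatedly to the sets $S(b)\cap X_{e_i}$, each time removing a covered set and placing its index last among the remaining ones. This orders $I$ as $i_1,\dots,i_m$ so that, for every $u>\kappa$,
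$$\bigcup_{v<u}\big(S(b)\cap X_{e_{i_v}}\big)\ \text{ covers }\ S(b)\cap X_{e_{i_u}}\ \text{ but not }\ S(b+\eta\mathbf 1)\cap X_{e_{i_u}}.$$
The second assertion again follows from openness.

Fix $I$ and the order, and condition on the $c_i$ with $i\notin I$. Then $S(b)\cap X_{e_i}$ is a fixed increasing function of $b-c_i$. Revealing $c_{i_1},\dots,c_{i_m}$ in order, as in Lemma 3.7, bounds the probability of these $d+1$ events by $(d\phi\eta)^{d+1}$. Hence
$$\Pr[\,Q\text{ is bad}\,]=O\big(n^m(\phi\eta)^{d+1}\big).$$

Start from a fixed grid of width $\eta_0=n^{-m/(d+1)}/\phi$, and subdivide bad cubes as in Lemma 3.8. The expected number of bad cubes of level $j$ is $O((n/\eta_0)^d2^{-j})$. The expected number of final cubes is therefore $O((n/\eta_0)^d)=O(n^{2d+\kappa}\phi^d)$. Multiplying by $O(n^{m+1})$ gives the result. ∎

### 3.2 Partially Exact Approximation Sets

Let $N=[p]\setminus[q]$ be the index set of the perturbed objectives. An exactness requirement $\mathcal E$ turns out to be attainable precisely when
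$$A\cup N\in\mathcal E\quad\text{or}\quad([q]\setminus A)\cup N\in\mathcal E\qquad\text{for every }A\subseteq[q]. \tag{4}$$

**Theorem 3.10.** *Let $\mathcal E$ satisfy (4). Every partially perturbed instance has an $\mathcal E$-exact $(1+\varepsilon)$-approximation set $P$, depending on the noise, with*
$$\|\,|P|\,\|_r=O\big(n^{2d+1}\phi^d(M/\varepsilon)^{q-1}\big)$$
*for every constant $r$. The approximating solution can always be taken to be exact in all perturbed objectives. In particular, the bound holds for*

1) *quasi-$k$-exact sets with $k\le\lceil(p+d)/2\rceil$,*
2) *one-exact, quasi-$k$-exact sets with $k\le d+1$.*

*Proof.* Put $E(x,y)=\{j\in[q]:f_j(x)\le f_j(y)\}$, and define
$$xRy\quad:\Longleftrightarrow\quad E(x,y)\ne\emptyset\ \text{ and }\ E(x,y)\cup N\in\mathcal E .$$
We check that $R$ is total. The sets $E(x,y)$ and $E(y,x)$ have union $[q]$. If one is empty, the other is $[q]$, and $[p]\in\mathcal E$. If neither is empty, apply (4) to $A=E(x,y)$ and use closure under supersets. By Proposition 3.2 2), $R$ is $h$-decisive for a constant $h$.

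We now use the diagonals of the geometric grid, as in [1, 3]. Let $z_j(x)=\lfloor\log_{1+\varepsilon}f_j(x)\rfloor$ for $j\in[q]$, and partition $X$ according to
$$\big(z_2(x)-z_1(x),\dots,z_q(x)-z_1(x)\big).$$
There are $O((M/\varepsilon)^{q-1})$ classes, and they do not depend on the noise.

If $x$ and $y$ lie in the same class, then $z(x)-z(y)=t\mathbf 1$ for an integer $t$. If also $xRy$, then $E(x,y)\neq\emptyset$ forces $t\le0$. Thus, for all $j\in[q]$,
$$f_j(x)<(1+\varepsilon)^{z_j(x)+1}\le(1+\varepsilon)f_j(y).$$
If in addition $F(x)\le F(y)$, then $x$ approximates $y$ as required, with $E=E(x,y)\cup N$.

In each class, take a smallest set as in the definition of $\gamma(R)$, and let $P$ be the union of these sets. Theorem 3.3, applied to each class, and Minkowski's inequality give the bound.

For 1), one of $A$ and $[q]\setminus A$ has at least $\lceil q/2\rceil$ elements, and $d+\lceil q/2\rceil=\lceil(p+d)/2\rceil$. For 2), one of the two sets contains the index $1$. ∎

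In the worst case, prescribing one exact objective rules out any second one [3]. Theorem 3.10 shows that perturbed objectives can be prescribed at no loss.

We now prove that (4) is necessary, by adapting the duplication argument of [3].

**Theorem 3.11.** *Let $\mathcal E$ violate (4), and let $(X,(u_1,u_2))$ be a biobjective instance with $L$ nondominated points. One can choose each of $f_1,\dots,f_q$ equal to $u_1$ or $u_2$ so that every $\mathcal E$-exact $(1+\varepsilon)$-approximation set has at least $L$ elements, whatever the remaining $d$ objectives are. This applies in particular to*

1) *quasi-$k$-exact sets with $\lceil(p+d)/2\rceil<k\le p$,*
2) *one-exact, quasi-$k$-exact sets with $d+1<k\le p$.*

*Proof.* Let $A$ violate (4). Set $f_j=u_1$ for $j\in A$ and $f_j=u_2$ for $j\in[q]\setminus A$. No $E\in\mathcal E$ is contained in $A\cup N$ or in $([q]\setminus A)\cup N$, so every $E\in\mathcal E$ meets both $A$ and $[q]\setminus A$.

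A solution that approximates $y$ is therefore at least as good as $y$ in both $u_1$ and $u_2$. If $y$ is efficient for $(u_1,u_2)$, the two solutions have the same image under $(u_1,u_2)$. Each nondominated point thus needs its own solution.

For 1), take $|A|=\lceil q/2\rceil$. For 2), take $A=\{1\}$. ∎

For example, consider a chain of $t$ pairs of parallel edges, where the $i$-th pair has costs $(1+2^i,1)$ and $(1,1+2^i)$. Here $n=2t$ and $M=O(t)$. The $2^t$ end-to-end paths, which are also the spanning trees, have distinct images with the same coordinate sum. Hence $L=2^t$. Theorems 3.10 and 3.11 thus locate the boundary between polynomial and exponential cardinality for shortest path and spanning tree. The same holds for every binary problem whose biobjective version has exponentially many nondominated points.

## 4 Minimum-Cardinality Approximation Sets

We now examine the cardinality bound more closely. With one unperturbed objective, a factor of $n$ can be saved, and the bound applies to the entire efficient set.

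**Theorem 4.1.** *For $q=1$, the set $X_{\mathrm E}$ of efficient solutions satisfies $\|\,|X_{\mathrm E}|\,\|_r=O(n^{2d}\phi^d)$ for every constant $r$.*

*Proof.* Let $xRy$ mean $f_1(x)\le f_1(y)$. This relation is $1$-decisive, since a set that contains a minimizer of $f_1$ on $A\cup B$ covers the other set.

Let $Q=Q(b,\eta)$, and let $y\in Y_Q$ be efficient. Every $x\in S(b)$ is strictly better than $y$ in the perturbed objectives, so no such $x$ satisfies $xRy$. Thus $y$, viewed as a pattern on $[n]$, is open. A cube that is not crowded therefore contains the images of fewer than $\ell$ efficient solutions. The claim follows from Lemma 3.8. ∎

This is the bound of [9], where it is proved for linear objectives with independent quasiconcave densities. For general independent densities, the exponents of $\phi$ in [8] and [9] are $d(d+1)/2$ and $d(d+1)$. Theorem 4.1 also covers shared noise and a nonlinear part $g$.

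By Theorems 3.10 and 3.11, quasi-$k$-exactness with $k>\lceil p/2\rceil$ can be guaranteed exactly when $d\ge2k-p-1$. For this smallest $d$, we show that the exponents of $\phi$ and $M/\varepsilon$ in Theorem 3.10 cannot be lowered, even at the cost of a higher power of $n$. For $q=1$, optimality of the exponent of $\phi$ is known from [16], even with $g=0$.

**Theorem 4.2.** *Let $\lceil p/2\rceil<k\le p$ and $d=2k-p-1$. For $\phi,M\ge2$ and $n\ge p\log_2(\phi M/\varepsilon)$, there is a partially perturbed instance in which, for every outcome of the noise, every quasi-$k$-exact $(1+\varepsilon)$-approximation set has cardinality*
$$\Omega\big(\phi^d(M/\varepsilon)^{q-1}\big)=\Omega\big(\phi^{2k-p-1}(M/\varepsilon)^{2(p-k)}\big).$$

*Proof.* Let $t=p-k+1$, so that $q=2t-1$. Put
$$L=\lfloor\phi/2\rfloor,\qquad K=\Big\lfloor\frac{M}{2\log_2(1+\varepsilon)}\Big\rfloor .$$
Then $K\ge1$ and $M/(8\varepsilon)\le K\le M/\varepsilon$. By the pigeonhole principle, there is a set $V\subseteq\{0,\dots,K-1\}^q$ of at least $K^{q-1}/q$ vectors with the same coordinate sum. Since $|V|L^d\le(\phi M/\varepsilon)^p\le2^n$, we can identify $X=V\times[L]^d$ with a subset of $\{0,1\}^n$.

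Let $\delta:[L]^d\to(0,1)$ be strictly increasing in the lexicographic order, and define
$$f_j(v,z)=\begin{cases}(1+\varepsilon)^{2v_j+\delta(z)},&1\le j<t,\\[2pt](1+\varepsilon)^{2v_j+1-\delta(z)},&t\le j\le q.\end{cases}$$
These values lie in $[1,2^M]$. Let $g(v,z)=(2n/\phi)\,z$, and let each $c_i$ be uniform on $[0,1/\phi]^d$. The noise adds between $0$ and $n/\phi$ to each perturbed objective. Hence $z_j>z'_j$ implies $f_{q+j}(v,z)>f_{q+j}(v',z')$.

Consider distinct solutions $x=(v,z)$ and $y=(v',z')$.

- If $v\ne v'$, then $v_j>v'_j$ for some $j$, and so $f_j(x)>(1+\varepsilon)f_j(y)$.
- If $v=v'$ and $z$ is lexicographically smaller than $z'$, then $x$ is strictly worse than $y$ in the $t$ objectives $f_t,\dots,f_q$.
- If $v=v'$ and $z$ is lexicographically larger than $z'$, then $x$ is strictly worse than $y$ in $f_1,\dots,f_{t-1}$. It is also strictly worse in $f_{q+j}$, where $j$ is the first position at which $z$ and $z'$ differ.

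In the last two cases, $x$ is at least as good as $y$ in at most $p-t=k-1$ objectives. So no solution approximates another in the required sense, and the only quasi-$k$-exact $(1+\varepsilon)$-approximation set is $X$ itself. ∎

## 5 Conclusion

When $d$ of $p$ objectives are perturbed, approximation sets of polynomial expected cardinality can be exact in $\lceil(p+d)/2\rceil$ objectives, and in general in no more. The formula gives the threshold of [3] at $d=0$ and the smoothed tractability of the efficient set [7–9] at $d=p-1$. Condition (4) decides every other exactness requirement. Behind these results lies the fact that smoothed bounds do not need a transitive adversarial preference. It is enough that the number of pairwise unrelated solutions is bounded.

We have not determined the optimal exponent of $n$. In particular, we do not know whether the additional factor of $n$ that Lemma 3.6 introduces into Theorem 3.10 is necessary. Our proofs also give no efficient algorithm when $X$ is described implicitly. Finally, it would be interesting to know whether the same threshold holds for the zero-preserving perturbations of [9], which need not satisfy (1).
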